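# The Essential $H_\infty$ Norm and Finite-Dimensional Control of Stochastic Difference Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much infinite-horizon $H_\infty$ performance is lost when a plant in a Hilbert space must be controlled by finite-dimensional means. The plant is a time-invariant linear difference system with bounded coefficients and one i.i.d. scalar multiplicative noise. No compactness is assumed. We introduce the essential $H_\infty$ norm $\gamma_{\rm ess}$, the open-loop norm modulo compact operators, and characterize it by a bounded real lemma. No stabilizing controller with finitely many actuators or finitely many sensors, even a nonlinear or randomized one, has gain below $\gamma_{\rm ess}$. Let $\gamma_{\rm opt}$ be the infimal level of linear time-invariant controllers of unrestricted dimension. The infimal level of finite-dimensional ones is exactly $\max\{\gamma_{\rm opt},\gamma_{\rm ess}\}$ for static state feedback, for output feedback with access to the past noise, and for output feedback of deterministic plants. For output feedback with unmeasured noise this formula can fail by an arbitrarily large factor, even if time-varying linear controllers are allowed. Every level above the maximum is nevertheless achieved by a randomly switched finite-dimensional linear controller, provided that the disturbance is independent of the switching.

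## 1 Introduction

Stochastic $H_\infty$ control seeks a feedback that stabilizes a system with multiplicative noise and limits the effect of disturbances. In Euclidean spaces the theory was developed by Hinrichsen and Pritchard (1998) and El Bouhtouri et al. (1999). Heat conduction, signal filtering and spatially extended networks require infinite-dimensional states. Li et al. (2026) recently studied the finite-horizon bounded real lemma and $H_\infty$ design for difference systems in Hilbert spaces. They argue that finite-dimensional models can lead to suboptimal control, and they leave the infinite horizon open. Shen et al. (2026) treat a finite-horizon continuous-time counterpart and prove convergence of spectral approximations for a particular heat equation.

The controllers produced by these theories generally have infinite rank. A controller that can be built has finitely many sensors, actuators and states. It is therefore natural to ask how much of the promised performance can be realized.

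Two kinds of answer are known for deterministic plants. Compact feedback cannot remove an instability in the essential spectrum (Gibson, 1980; Triggiani, 1989; see also Jacobson and Nett, 1988). On the other hand, finite-dimensional controllers approach the optimal $H_\infty$ level under compactness or uniform approximation hypotheses (Ito and Morris, 1998; Carter and Rodriguez, 1999; Morris, 2001). Neither answer gives the achievable level when the disturbance reaches the output through noncompact operators, such as the convolutions and shifts used by Li et al. (2026). We know of no earlier formula for this level, even without noise.

Our contributions, for time-invariant plants with bounded coefficients and i.i.d. scalar noise, are the following.

- We characterize the essential $H_\infty$ norm $\gamma_{\rm ess}$ by an operator inequality (Theorem 1). It bounds from below the gain of every stabilizing causal controller with finitely many actuators or sensors (Theorem 2).
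- We prove
$$\gamma_{\rm fin}=\max\{\gamma_{\rm opt},\gamma_{\rm ess}\},$$
where $\gamma_{\rm fin}$ and $\gamma_{\rm opt}$ are the infimal levels of finite-dimensional and of unrestricted linear time-invariant controllers (Theorem 3). This holds for static state feedback, and for output feedback when the noise is measured or absent.
- With unmeasured noise, there are stable plants with $\gamma_{\rm ess}=0$ and $\gamma_{\rm opt}\le1$ on which no finite-dimensional linear controller with deterministic, possibly time-varying, coefficients reaches a prescribed level (Theorem 4). Random switching that is independent of the disturbance overcomes this obstruction for every plant (Theorem 5).

The main tools come from operator algebras. They are the representation of Calkin (1941), quasicentral approximate units (Arveson, 1977), and the substitution of such a unit for a homotopy parameter (Connes and Higson, 1990; Voiculescu, 1991). Related lifting theorems are due to Loring and Shulman (2012) and Carrión and Schafhauser (2023).

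Section 2 sets up the model. Section 3 treats the essential norm and the lower bound, Section 4 the formula, and Section 5 unmeasured noise. Section 6 concludes.

## 2 Notations and the Model Formulation

Let $H,U,V,Y,Z$ be real separable Hilbert spaces. All operators are linear and bounded. A scalar in an operator expression stands for a multiple of the identity. We write $P>0$ if $P$ is self-adjoint and $P\ge\delta$ for some $\delta>0$, and $[S,T]=ST-TS$.

Let $\omega(0),\omega(1),\dots$ be i.i.d. real random variables with mean $0$ and variance $1$, and let $\mathcal F_k=\sigma(\omega(0),\dots,\omega(k-1))$. For a random sequence $q$, put $\|q\|_2^2=\sum_{k\ge0}E\|q(k)\|^2$. A disturbance is a $V$-valued sequence $v$ with $\|v\|_2<\infty$ and $v(k)$ strongly $\mathcal F_k$-measurable. Initial states are deterministic.

The plant is
$$
\begin{aligned}
x(k+1)&=Ax+B_1v+B_2u+(Cx+D_1v+D_2u)\,\omega(k),\\
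z(k)&=\overline Cx+\overline Dv+\overline Gu,\qquad y(k)=M_1x+M_2v.
\end{aligned}\tag{1}
$$
Here $x\in H$ is the state, $u\in U$ the control, $z\in Z$ the controlled output and $y\in Y$ the measurement. Signals without an argument are evaluated at time $k$.

A linear time-invariant controller has a separable Hilbert state space $H_c$ and the form
$$
\eta(k+1)=A_c\eta+B_cy+(C_c\eta+D_cy)\,\omega(k),\qquad u(k)=K_c\eta+L_cy.\tag{2}
$$
We identify it with the operator
$$
\Theta=\begin{pmatrix}A_c&B_c\\C_c&D_c\\K_c&L_c\end{pmatrix}:H_c\times Y\to H_c\times H_c\times U .
$$
Three classes are considered.

- **(S)** Static state feedback: $y=x$, $H_c=\{0\}$ and $u=Kx$.
- **(M)** Output feedback with measured noise: $\Theta$ is arbitrary. Note that $\omega(k)$ is used only after $u(k)$ has been applied.
- **(O)** Ordinary output feedback: $C_c=D_c=0$.

By a *system* on a Hilbert space $X$ we mean an operator $S:X\times V\to X\times X\times Z$ with the dynamics
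$$
(a,b,z(k))=S(\xi(k),v(k)),\qquad \xi(k+1)=a+b\,\omega(k).
$$
The closed loop (1)–(2) is the system on $X=H\times H_c$ given by
$$
S(\Theta)=S(0)+\mathcal B\Theta\mathcal C,\tag{3}
$$
where $\mathcal C(x,\eta,v)=(\eta,M_1x+M_2v)$ and $\mathcal B(p,q,u)=((B_2u,p),(D_2u,q),\overline Gu)$.

**Definition 1.** A system $S$ is *stable* if there are $c$ and $r<1$ such that $E\|\xi(k)\|^2\le cr^k\|\xi(0)\|^2$ whenever $v=0$. Its *gain* $g(S)$ is then the norm of the map $v\mapsto z$ with $\xi(0)=0$. If $S$ is not stable, $g(S)=\infty$.

For a stable system, variation of constants and independence give, with new constants $c$ and $r\in(0,1)$,
$$
(E\|\xi(k)\|^2)^{1/2}\le cr^k\|\xi(0)\|+c\sum_{s<k}r^{k-s}(E\|v(s)\|^2)^{1/2}.\tag{4}
$$
Hence $(\xi(0),v)\mapsto(\xi,z)$ is bounded for $\|\cdot\|_2$, and a cascade of stable systems is stable.

**Definition 2.** The controller $\Theta$ is *finite-dimensional* if it has finite rank. Within a given class, $\gamma_{\rm opt}$ is the infimum of $g(S(\Theta))$ over all controllers, and $\gamma_{\rm fin}$ is the infimum over the finite-dimensional ones.

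A finite-rank $\Theta$ started at $\eta(0)=0$ keeps $\eta$ and $u$ in fixed finite-dimensional subspaces and reads finitely many linear functionals of $y$.

**Remark 1.** Independence of the noise is stronger than the uncorrelatedness assumed by Li et al. (2026), and we use it throughout. Deterministic plants are the case $C=D_1=D_2=0$.

## 3 Essential Bounded Real Lemma

Fix $\gamma>0$. For a system $S$ and a self-adjoint $P$ on $X$, put
$$
R(P,S)=\operatorname{diag}(P,\gamma^2)-S^*\operatorname{diag}(P,P,I)\,S .
$$
With $\zeta=(\xi,v)$, every trajectory satisfies
$$
\begin{aligned}
&E\langle P\xi(k+1),\xi(k+1)\rangle+E\|z(k)\|^2+E\langle R(P,S)\zeta(k),\zeta(k)\rangle\\
&\qquad=E\langle P\xi(k),\xi(k)\rangle+\gamma^2E\|v(k)\|^2 .
\end{aligned}\tag{5}
$$
The next lemma is the Hilbert space form of the bounded real lemma of El Bouhtouri et al. (1999). We include the standard argument because nonseparable spaces will be needed.

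**Lemma 1.** *In arbitrary Hilbert spaces, $g(S)<\gamma$ iff $R(P,S)>0$ for some $P>0$.*

**Proof.** Sufficiency. Let $R(P,S)\ge\delta>0$. For $v=0$, (5) gives geometric decay of $E\langle P\xi,\xi\rangle$. For $\xi(0)=0$, summing (5) gives $\|z\|_2^2\le(\gamma^2-\delta)\|v\|_2^2$.

Necessity. By (4), for small $\delta>0$ the bounded quadratic form
$$
\mathcal J(\xi_0,v)=\|z\|_2^2+\delta\|\xi\|_2^2-(\gamma^2-\delta)\|v\|_2^2
$$
satisfies $\mathcal J(0,v)\le-\delta\|v\|_2^2$. Thus $\mathcal J(\xi_0,\cdot)$ has a unique maximizer, which is bounded and linear in $\xi_0$. The maximum is $\langle P\xi_0,\xi_0\rangle$ with $P$ bounded, and the choice $v=0$ shows $P\ge\delta$.

Let $(a,b,z_0)=S(\xi_0,v_0)$. Apply $v_0$ at time $0$. From time $1$, apply the maximizer for the state $a+b\omega(0)$, driven by $\omega(1),\omega(2),\dots$. This gives
$$
\langle P\xi_0,\xi_0\rangle\ge\|z_0\|^2+\delta\|\xi_0\|^2-(\gamma^2-\delta)\|v_0\|^2+\langle Pa,a\rangle+\langle Pb,b\rangle ,
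$$
that is, $R(P,S)\ge\delta$. ∎

We recall the construction of Calkin (1941). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Give the weakly null sequences $(h^n)$ in a Hilbert space $X$ the semi-inner product $\lim_{\mathcal U}\langle h^n,\tilde h^n\rangle$. Dividing out the null vectors and completing yields a Hilbert space $\widehat X$. Write $[h^n]$ for the class of $(h^n)$.

An operator $T$ induces $\widehat T[h^n]=[Th^n]$. The map $T\mapsto\widehat T$ is contractive and respects sums, products and adjoints, hence also continuous functional calculus. Moreover, $\widehat T=0$ iff $T$ is compact. For self-adjoint $T$, taking $\Gamma=(\delta-T)_+$ therefore shows
$$
\widehat T\ge\delta\quad\Longleftrightarrow\quad T+\Gamma\ge\delta\ \text{ for some compact }\Gamma\ge0.\tag{6}
$$
In particular, if $\delta>0$, then $\widehat T^{-1}$ is induced by $(T+\Gamma)^{-1}$.

**Definition 3.** The *essential plant* is (1) with a hat on every space and coefficient. The *essential $H_\infty$ norm* $\gamma_{\rm ess}\in[0,\infty]$ is its gain for $u=0$. Thus $\gamma_{\rm ess}=g(\widehat{S(0)})$ for any $H_c$.

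**Theorem 1 (Essential Bounded Real Lemma).** *For a system $S$ on $X$, $g(\widehat S)<\gamma$ iff there is $P>0$ on $X$ with $\widehat{R(P,S)}>0$. Equivalently, $R(P,S)+\Gamma>0$ for some $P>0$ and some compact $\Gamma$.*

**Proof.** Sufficiency follows from Lemma 1 and $\widehat{R(P,S)}=R(\widehat P,\widehat S)$.

Necessity. Lemma 1 gives $P'>0$ on $\widehat X$ with $R(P',\widehat S)\ge2\delta>0$. The difficulty is that $P'$ need not be induced by an operator on $X$. For $0\le Q\le P'$, write
$$
\widehat S^*\operatorname{diag}(Q,Q,I)\,\widehat S=\begin{pmatrix}\pi_1&\pi_2^*\\ \pi_2&\pi_3\end{pmatrix}.
$$
Then $\gamma^2-\delta-\pi_3\ge\delta$, so we may define
$$
\Psi(Q)=\delta+\pi_1+\pi_2^*(\gamma^2-\delta-\pi_3)^{-1}\pi_2 .
$$
By the Schur complement, $\Psi(Q)$ is the smallest self-adjoint $Q'$ such that
$$
\operatorname{diag}(Q',\gamma^2)-\widehat S^*\operatorname{diag}(Q,Q,I)\,\widehat S\ge\delta.\tag{7}
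$$
Since $Q'=P'$ satisfies (7), we have $\delta\le\Psi(Q)\le P'$.

The iterates $Q_0=\delta$, $Q_{k+1}=\Psi(Q_k)$ thus stay between $\delta$ and $P'$. By induction and the observation after (6), each is induced by a self-adjoint operator on $X$. Put $\overline Q=n^{-1}\sum_{k<n}Q_k$. Averaging (7) over the pairs $(Q,Q')=(Q_k,Q_{k+1})$ gives
$$
R(\overline Q,\widehat S)\ge\delta-\|P'\|/n,
$$
which is positive for large $n$. By (6), $\overline Q=\widehat P$ for some $P\ge\delta$. ∎

It follows that $\gamma_{\rm ess}$ does not depend on $\mathcal U$, and that $g(\widehat S)\le g(S)$ for every system $S$.

**Definition 4.** A *causal controller* gives $u(k)$ as a measurable function of $y(0),\dots,y(k)$, of $\omega(0),\dots,\omega(k-1)$, and of a random element independent of $\omega$. It has *finitely many actuators* if $u$ stays in a fixed finite-dimensional subspace $U_0$. It has *finitely many sensors* if it uses only the projection of $y$ onto a fixed finite-dimensional subspace $Y_0$.

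**Theorem 2.** *Suppose that a causal controller has finitely many actuators or finitely many sensors, and that for some constant $c$:*

1. *it is stabilizing, in the sense that $\|x\|_2^2\le c\|x(0)\|^2$ whenever $v=0$;*
2. *$\|z\|_2\le\gamma\|v\|_2$ whenever $x(0)=0$.*

*Then $\gamma_{\rm ess}\le\gamma$.*

**Proof.** Fix $N$. Consider data for the essential plant of the form
$$
\hat x(0)=[h_0^n],\qquad \hat v(k)=\sum_{i=1}^pf_i(k)[h_i^n],
$$
where the $f_i(k)$ are bounded $\mathcal F_k$-measurable scalars that vanish for $k>N$. Such data are dense among all data on $\{0,\dots,N\}$. Dropping the brackets gives data for (1) for each $n$. Let $x^\circ,z^\circ,y^\circ$ be their responses for $u=0$.

For $k\le N$, each of these responses is a finite sum $\sum_\alpha\psi_\alpha T_\alpha h^n_{i(\alpha)}$. The square-integrable scalars $\psi_\alpha$ and the operators $T_\alpha$ do not depend on $n$. The responses $\hat x,\hat z$ of the uncontrolled essential plant are the same sums with hats. Hence
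$$
\lim_{\mathcal U}E\|x^\circ(k)\|^2=E\|\hat x(k)\|^2,\qquad \lim_{\mathcal U}E\|z^\circ(k)\|^2=E\|\hat z(k)\|^2 .
$$
Subtracting from $h_i^n$ its projection onto a fixed finite-dimensional subspace does not change $[h_i^n]$. We may therefore make $x^\circ(k),z^\circ(k),y^\circ(k)$, $k\le N$, orthogonal to any prescribed finite-dimensional subspaces.

With finitely many actuators, $x(k)-x^\circ(k)$ and $z(k)-z^\circ(k)$ lie, for $k\le N$, in the span of finitely many fixed images of $U_0$. We make $x^\circ$ and $z^\circ$ orthogonal to these spans.

With finitely many sensors, we make $y^\circ$ orthogonal to $Y_0$. By induction on $k\le N$, the control then equals the one generated by zero data. By conditions 1 and 2, zero data produce zero state and output. So $x=x^\circ$ and $z=z^\circ$ up to time $N$.

In both cases $\|x(k)\|\ge\|x^\circ(k)\|$ and $\|z(k)\|\ge\|z^\circ(k)\|$ almost surely for $k\le N$. Take the limit along $\mathcal U$, use density, and let $N\to\infty$. The uncontrolled essential plant then satisfies conditions 1 and 2.

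Finally, for $\hat v=0$ define $Q$ by $\langle Q\hat x(0),\hat x(0)\rangle=\|\hat x\|_2^2$. Then $1\le Q\le c$ and
$$
\widehat A^*Q\widehat A+\widehat C^*Q\widehat C=Q-I\le(1-1/c)Q .
$$
So the essential plant is stable, and its gain is at most $\gamma$. ∎

## 4 Finite-Dimensional $H_\infty$ Control Designs

The idea is to keep a given controller on a large finite-dimensional part of the space and to turn it off gradually outside that part.

Let $\mathcal T$ be a finite family of operators between the spaces $H,H_c,U,V,Y,Z$. In each space, start from the subspace $\{0\}$. At each step, enlarge it by the next vector of an orthonormal basis and by the images of the current subspaces under the members of $\mathcal T$ and their adjoints. This gives finite-rank orthogonal projections $\Pi_j\uparrow I$, with $\Pi_j=0$ for $j\le0$. On product spaces they act diagonally.

With $\Delta_j=\Pi_j-\Pi_{j-1}$, every operator $T$ whose blocks belong to $\mathcal T$ is *tridiagonal*, meaning that $\Delta_iT\Delta_j=0$ for $|i-j|>1$. Hence
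$$
[\Pi_j,T]=\Delta_jT\Delta_{j+1}-\Delta_{j+1}T\Delta_j.\tag{8}
$$
The finite-rank operators $\Lambda_n=n^{-1}\sum_{j=n}^{2n-1}\Pi_j$ satisfy $0\le\Lambda_n\le I$ and $\Lambda_n\to I$ strongly. Since the $\Delta_j$ are mutually orthogonal, (8) gives $\|[\Lambda_n,T]\|\le2\|T\|/n$.

Let $\mathcal A$ consist of the operators whose blocks are polynomials in the members of $\mathcal T$ and their adjoints. Then $\|[\Lambda_n,T]\|\to0$ for every $T\in\mathcal A$. For a polynomial $F(t)=\sum_lt^lF_l$ with coefficients in $\mathcal A$, put
$$
F[n]=\sum_l\Lambda_n^lF_l .
$$
The map $F\mapsto F[n]$ is linear. It respects products and adjoints up to errors whose norms tend to zero.

**Lemma 2.** *Let the $F_l$ be self-adjoint and let $\delta>0$. Suppose that $F(1)\ge\delta$ and that $\widehat{F(t)}\ge\delta$ for all $t\in[0,1]$. Then, for large $n$, $\langle F[n]h,h\rangle\ge\frac\delta2\|h\|^2$ for all $h$.*

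**Proof.** Choose an integer $m\ge1$ with $\sum_ll\|F_l\|\le m\delta/4$. Choose continuous real functions $\varphi_0,\dots,\varphi_m$ on $[0,1]$ with $\sum_i\varphi_i^2=1$ and $\varphi_i(t)=0$ for $|t-i/m|\ge1/m$. Put $\Phi_i=\varphi_i(\Lambda_n)$.

Polynomial approximation shows that $\|[\Phi_i,F_l]\|\to0$ and that $\Phi_i\to\varphi_i(1)I$ strongly. The spectral theorem gives $\|(\Lambda_n^l-(i/m)^l)\Phi_ih\|\le(l/m)\|\Phi_ih\|$. Uniformly over $\|h\|=1$, it follows that
$$
\langle F[n]h,h\rangle=\sum_i\langle F[n]\Phi_ih,\Phi_ih\rangle+o(1)\ge\sum_i\langle F(i/m)\Phi_ih,\Phi_ih\rangle-\frac\delta4+o(1).
$$
By (6), $F(i/m)\ge\delta-\Gamma_i$ with $\Gamma_i$ compact, and we may take $\Gamma_m=0$. For $i<m$ we have $\varphi_i(1)=0$, so $\|\Phi_i\Gamma_i\|\to0$. The last sum is therefore at least $\delta-o(1)$. ∎

**Proposition 1.** *Let $\Theta(t)$, $0\le t\le1$, be a norm-continuous path of controllers of one class such that*
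$$
\Theta(0)=0,\qquad g(S(\Theta(1)))<\gamma,\qquad g\big(\widehat{S(\Theta(t))}\big)<\gamma\ \text{ for all }t .
$$
*Then this class contains finite-dimensional controllers $\Theta_n$ with $g(S(\Theta_n))<\gamma$. For each initial state and disturbance, their outputs $z$ converge in $\|\cdot\|_2$ to the output under $\Theta(1)$.*

The intermediate controllers $\Theta(t)$ need not stabilize the plant itself.

**Proof.** For each $t<1$, Theorem 1 gives $P_t>0$ such that $\widehat{R(P_t,S(\Theta(s)))}>0$ for $s$ in a neighborhood of $t$. Choose this neighborhood to exclude $1$. For $t=1$, take $P_1$ from Lemma 1 instead. Since $R$ is affine in $P$, a finite partition of unity yields a continuous path $P(t)$ with $P(1)=P_1$. Writing $R(t)=R(P(t),S(\Theta(t)))$, we obtain by compactness some $\delta>0$ with
$$
P(t)\ge2\delta,\qquad \widehat{R(t)}\ge2\delta,\qquad R(1)\ge2\delta .
$$
Replace $P(\cdot)$ and $\Theta(\cdot)$ by Bernstein polynomials of high degree. This preserves the endpoint values and the class, and the three inequalities hold with $\delta$ in place of $2\delta$.

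Let $\mathcal T$ consist of the blocks of $S(0)$, $\mathcal B$, $\mathcal C$ and of the coefficients of these polynomials. Define
$$
\Theta_n=\Theta[n],\qquad P^{(n)}=\tfrac12(P[n]+P[n]^*).
$$
The polynomial $\Theta(t)$ has no constant term, so $\Theta_n$ has finite rank. Zero blocks remain zero, so the class is preserved. By (3), $\|R(P^{(n)},S(\Theta_n))-R[n]\|\to0$. For large $n$, Lemma 2 now gives
$$
P^{(n)}\ge\delta/2,\qquad R(P^{(n)},S(\Theta_n))\ge\delta/4,
$$
and Lemma 1 gives $g(S(\Theta_n))<\gamma$.

The norms of $P^{(n)}$ and $\Theta_n$ are bounded, so (4) holds with constants independent of $n$. Also $\Theta_n\to\Theta(1)$ strongly, so the responses converge in mean square at each time. Dominated convergence, with the majorant from (4), proves the last claim. ∎

**Theorem 3 (Finite-Dimensional $H_\infty$ Control).** *Consider class (S), class (M), or class (O) for a plant with $C=D_2=0$. Then*
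$$
\gamma_{\rm fin}=\max\{\gamma_{\rm opt},\gamma_{\rm ess}\}.\tag{9}
$$
*More precisely, let $\Theta$ belong to the class, with $g(S(\Theta))<\gamma$, and let $\gamma_{\rm ess}<\gamma$. Then the class contains finite-dimensional controllers of gain below $\gamma$ whose outputs converge in $\|\cdot\|_2$ to the output under $\Theta$, for each $x(0)$ and $v$ and zero initial controller states.*

**Proof.** If $\Theta$ has finite rank, then $\widehat{S(\Theta)}=\widehat{S(0)}$, so $g(S(\Theta))\ge\gamma_{\rm ess}$. This proves "$\ge$" in (9). For the rest, it suffices to construct a path as in Proposition 1.

*Class (S).* For self-adjoint $Q$ on $H$ and $F:H\to U$, put $\widetilde Q=\operatorname{diag}(Q,\gamma^{-2})$ and
$$
\mathcal L(Q,F)=\begin{pmatrix}\widetilde Q&\Xi^*\\ \Xi&\operatorname{diag}(Q,Q,I)\end{pmatrix},\qquad \Xi=S(0)\widetilde Q+\mathcal B\,(F\ \ 0).
$$
This is the usual change of variables (Boyd et al., 1994). For $Q>0$, a Schur complement and a congruence by $\widetilde Q$ give
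$$
\mathcal L(Q,F)>0\iff R(Q^{-1},S(FQ^{-1}))>0,\tag{10}
$$
and the same equivalence holds with hats.

Let $\Theta=K$. Take $P_1$ for $S(K)$ from Lemma 1 and $P_0$ for $S(0)$ from Theorem 1. Set
$$
Q_t=(1-t)P_0^{-1}+tP_1^{-1},\qquad F_t=tKP_1^{-1}.
$$
The operator $\widehat{\mathcal L(Q_t,F_t)}$ is affine in $t$ and positive at $t=0$ and $t=1$. It is therefore positive throughout, and $F_tQ_t^{-1}$ is the required path.

*Classes (M) and (O).* We scale the Youla parameter (Zames, 1981) by adding a model state $m\in H$ to the controller. For $\sigma,\tau,\rho\in[0,1]$, consider
$$
\begin{aligned}
\tilde y&=y+M_1m,\qquad w=K_c\eta+L_c\tilde y,\qquad u=\tau w,\\
\eta(k+1)&=\rho\,[A_c\eta+B_c\tilde y+(C_c\eta+D_c\tilde y)\omega(k)],\\
m(k+1)&=\rho\,[\sigma(A+C\omega(k))m+(1-\tau)(B_2+D_2\omega(k))w].
\end{aligned}
$$
This controller is of class (M). It is of class (O) if $\Theta$ is and $C=D_2=0$.

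At $(\sigma,\tau,\rho)=(0,1,1)$ we have $m(k)=0$ for $k\ge1$. This controller stabilizes (1), and for $m(0)=0$ it has the same responses as $\Theta$. We join it to zero along three segments. Along them we work with the *essential* plant, for which both the open loop and the loop with $\widehat\Theta$ are stable with gain below $\gamma$.

1. Let $\sigma$ go from $0$ to $1$, with $\tau=\rho=1$. The state $m$ is autonomous and stable, and it feeds the original loop. The cascade is stable, and the gain is unchanged.
2. Let $\tau$ go from $1$ to $0$, with $\sigma=\rho=1$. The pair $(x+m,\eta)$ obeys the original closed-loop equations, with control $w$. It drives the stable equation for $m$, so the whole loop is stable. For zero initial states, linearity gives $z=\tau z^1+(1-\tau)z^0$, where $z^1$ and $z^0$ are the original closed-loop and open-loop outputs. The gain is thus below $\gamma$.
3. Let $\rho$ go from $1$ to $0$, with $\sigma=1$ and $\tau=0$. Now $u=0$ and $z=z^0$. For $y=0$, the pair $(m,\eta)$ obeys the unforced original closed-loop equations multiplied by $\rho$. Plant and controller therefore form a stable cascade of gain $\gamma_{\rm ess}$.

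At $(1,0,0)$ the controller operator is zero. Reversing the path completes the proof. ∎

**Remark 2.** Convergence of the outputs means that the $H_2$ index $\|z\|_2^2$ is also recovered in the limit, for each initial state and disturbance signal. Moreover, sensors and actuators may be taken from any prescribed orthonormal bases of $Y$ and $U$. Indeed, the truncations of a finite-rank operator converge in norm, and $R(P,S)>0$ is an open condition.

For state feedback there is also an explicit construction, in which the projections are adapted to the plant alone.

**Proposition 2.** *In class (S), let $S(0)$ and $\mathcal B$ be tridiagonal for finite-rank orthogonal projections $\Pi_j\uparrow I$ on $H,U,V,Z$. Suppose that, for some $\delta>0$,*
$$
\mathcal L(Q_1,F_1)\ge\delta,\qquad \Pi_p^\perp\mathcal L(Q_0,0)\Pi_p^\perp\ge\delta\,\Pi_p^\perp ,
$$
*where $\Pi_p^\perp=I-\Pi_p$. Put $\kappa=\|S(0)\|(\|\widetilde Q_0\|+\|\widetilde Q_1\|)+\|\mathcal B\|\|F_1\|$. For every integer $n>\pi\kappa/\delta$ there is $K$ with range in $\Pi_{p+n}U$ and $g(S(K))<\gamma$.*

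By (6), (10), Lemma 1 and Theorem 1, such data exist whenever $\gamma>\max\{\gamma_{\rm opt},\gamma_{\rm ess}\}$.

**Proof.** Let $\theta_j$ equal $0$ for $j\le p$ and $\pi/2$ for $j\ge p+n$, and be linear in between. Put $\Phi_0=\sum_j\sin\theta_j\,\Delta_j$ and $\Phi_1=\sum_j\cos\theta_j\,\Delta_j$. Then $\Phi_0^2+\Phi_1^2=I$ and $\Pi_p\Phi_0=0$, and (8) gives $\|[\Phi_i,T]\|\le\pi\|T\|/n$ for tridiagonal $T$.

Set $Q=\Phi_0Q_0\Phi_0+\Phi_1Q_1\Phi_1$ and $F=\Phi_1F_1\Phi_1$. By hypothesis,
$$
\Phi_0\mathcal L(Q_0,0)\Phi_0+\Phi_1\mathcal L(Q_1,F_1)\Phi_1\ge\delta .
$$
The operator $\mathcal L(Q,F)$ has the same diagonal blocks as this sum. The lower left blocks differ by
$$
\sum_{i=0}^1[S(0),\Phi_i]\,\widetilde Q_i\Phi_i+[\mathcal B,\Phi_1]\,(F_1\ \ 0)\,\Phi_1 ,
$$
which has norm at most $\pi\kappa/n<\delta$. So $\mathcal L(Q,F)>0$. In particular $Q>0$, and $K=FQ^{-1}$ works by (10). ∎

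**Example 1.** Let $G$ be convolution with the standard Gaussian density on $H=L^2(\mathbb R)$, as in Example 1 of Li et al. (2026). Let $A=0.7G+A_0$, where $A_0$ is any compact operator with $\|A\|\le2$. Consider state feedback for
$$
x(k+1)=Ax+v+u+0.6\,x\,\omega(k),\qquad z=(x,u).
$$
The feedback $u=-Ax$ gives $\gamma_{\rm opt}\le\sqrt5/0.8<2.8$.

The essential plant is stable because $0.7^2+0.6^2<1$. For $u=0$ and $\hat x(0)=0$, summing second moments gives
$$
0.8\|\hat x\|_2=\|0.7\widehat G\hat x+\hat v\|_2\le0.7\|\hat x\|_2+\|\hat v\|_2 ,
$$
so $\gamma_{\rm ess}\le10$. The normalized indicator functions of $[0,n]$ define a unit vector $h$ with $\widehat Gh=h$. Take $\hat v(0)=h$ and $\hat v(k)=\tau\hat x(k)$ for $k\ge1$. Then $\|\hat v\|_2^2=1+\tau^2\|\hat x\|_2^2$, and $\|\hat x\|_2\to\infty$ as $\tau\uparrow0.1$.

Hence $\gamma_{\rm ess}=10$. Theorem 3 gives $\gamma_{\rm fin}=10$ for every such $A_0$, including those that make the plant unstable.

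## 5 Output Feedback with Unmeasured Noise

The model state in the proof of Theorem 3 is driven by $\omega$. The next theorem shows that (9) can fail when $\omega$ is unavailable.

**Theorem 4.** *For every $\mu>0$ there is a stable plant (1) with $\gamma_{\rm ess}=0$ and the following properties.*

1. *The controller $u=y$ is stabilizing and has gain $1$.*
2. *Let $u(k)=\sum_{s\le k}K(k,s)y(s)$ be any linear controller with deterministic coefficients such that $\|z\|_2\le\mu\|v\|_2$ whenever $x(0)=0$. Then $\operatorname{rank}K(k,k)\ge k$ for all $k$.*

*In particular, in class (O), $\max\{\gamma_{\rm opt},\gamma_{\rm ess}\}\le1$ and $\gamma_{\rm fin}\ge\mu$.*

**Proof.** Let $H=U=Y=Z=\ell^2$, with basis $e_0,e_1,\dots$. Let $T$ be the right shift and $O$ the projection onto the odd coordinates. With $v=(v_0,v_1)\in\mathbb R\times\ell^2$, take
$$
x(k+1)=4\mu\,\big(T(u-Ox)+v_0e_0\big)\,\omega(k),\qquad y=x+v_1,\qquad z=u-x.
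$$
Since $(TO)^2=0$, the plant and the essential plant are stable. The disturbance enters the state through an operator of rank one and $\overline D=0$, so $\gamma_{\rm ess}=0$. For $u=y$ the loop is stable because $(T(I-O))^2=0$, and $z=v_1$. This proves part 1.

For part 2, put $K_k=K(k,k)$. Apply a deterministic vector $v=(v_0,v_1)$ at time $k$ only. Then $x(k+1)=4\mu\,\omega(k)h$, where $h=TK_kv_1+v_0e_0$, and
$$
z(k+1)=4\mu\,\omega(k)(K_{k+1}-I)h+K(k+1,k)v_1 .
$$
The two terms are orthogonal in mean square. The gain bound therefore gives
$$
\|(K_{k+1}-I)h\|\le\tfrac14\|v\|.\tag{11}
$$

We show by induction that $\|K_kw\|\ge\frac12\|w\|$ on a subspace $X_k$ of dimension $k$. Take $X_0=\{0\}$. For $v\in\mathbb R\times X_k$,
$$
\|h\|^2=\|K_kv_1\|^2+v_0^2\ge\tfrac14\|v\|^2 .
$$
These vectors $h$ thus form a subspace $X_{k+1}$ of dimension $k+1$. On it, (11) gives $\|(K_{k+1}-I)h\|\le\frac12\|h\|$, and hence $\|K_{k+1}h\|\ge\frac12\|h\|$. ∎

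In this plant the disturbance exploits the place where the controller is turned off. The remedy is to choose that place at random and to change it occasionally.

**Theorem 5.** *For any plant (1), let $\Theta$ be of class (O) with $g(S(\Theta))<\gamma$, and let $\gamma_{\rm ess}<\gamma$. Then there are finitely many finite-rank controllers of class (O) on $H_c$, and a random switching schedule among them, with the following properties. The schedule is independent of $\omega$, and hence of $v$. The switched loop is exponentially stable in mean square and has gain below $\gamma$, where expectations include the schedule.*

**Proof.** See the Appendix. ∎

Theorems 2 and 5 combine as follows.

**Corollary 1.** *For any plant (1), let $\gamma>\gamma_{\rm opt}$ in class (O). A stabilizing finite-dimensional linear output feedback of gain below $\gamma$, randomly switched as in Theorem 5, exists iff $\gamma>\gamma_{\rm ess}$.*

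**Remark 3.** For the plant of Theorem 4, random switching achieves every level above $1$. No linear controller with deterministic coefficients and finitely many actuators or sensors achieves the level $\mu$. Among finite-dimensional linear controllers, the benefit of randomization is therefore unbounded.

## 6 Conclusion

For the plants considered here, the essential $H_\infty$ norm limits every stabilizing controller with finitely many actuators or sensors. It is the only additional limit for state feedback, and for output feedback with measured or absent noise. Unmeasured noise can create a second obstruction for linear controllers, which random switching independent of the disturbance removes. We have not determined whether deterministic nonlinear controllers can always remove it, or when the infimum in (9) is attained.

## Appendix

**Proof of Theorem 5.** The random cut used below resembles the shifting technique of Hochbaum and Maass (1985).

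Put $S_1=S(\Theta)$ and $S_0=S(0)$. Lemma 1 and Theorem 1 give $P_0,P_1$ and positive constants $\alpha,\beta,\delta$, with $\delta<\beta$, such that the operators $R_i=R(P_i,S_i)$ satisfy
$$
\alpha\le P_i\le\beta,\qquad R_1\ge2\delta,\qquad \widehat{R_0}\ge2\delta .
$$
Construct $\Pi_j$ as in Section 4 from the blocks of $S_0,\mathcal B,\mathcal C,\Theta,P_0,P_1$. Define
$$
S^j=S(\Pi_j\Theta),\qquad P^j=\Pi_jP_1\Pi_j+\Pi_j^\perp P_0\Pi_j^\perp,\qquad W_j^d=\Pi_{j+d}-\Pi_{j-d}.
$$
Then $\alpha\le P^j\le\beta$, and the norms $\|S^j\|$ are bounded. Also
$$
W_j^dS^j=W_j^dS^jW_j^{d+3},\qquad \sum_jW_j^d\le2d,\tag{12}
$$
where the first identity follows from (3) and tridiagonality.

*Step 1: dissipation fails only near the cut.* Call a bounded sequence of operators $(Z_j)$ *local* if $Z_j=W_j^dZ_jW_j^d$ for some $d$ independent of $j$. Local sequences are preserved by sums, adjoints, and multiplication by $\Pi_j$ or by members of $\mathcal A$. By (8), $\Pi_j$ commutes with $\mathcal A$ modulo local sequences. Modulo such sequences, therefore,
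$$
S^j\equiv\Pi_jS_1+\Pi_j^\perp S_0,\qquad R(P^j,S^j)\equiv\Pi_jR_1\Pi_j+\Pi_j^\perp R_0\Pi_j^\perp .
$$
The last operator is at least $\delta$ for large $j$, by (6) and because $\|\Pi_j^\perp\Gamma\|\to0$ for compact $\Gamma$. Hence there are $d_0,c_0,j_0$ with
$$
R(P^j,S^j)\ge\delta-c_0W_j^{d_0}\qquad(j\ge j_0).\tag{13}
$$

*Step 2: the controller.* Fix integers $N$ and $n\ge j_0$, to be chosen in this order. Draw $\theta$ uniformly from $\{1,\dots,N\}$. The switching times $\theta,\theta+N,\theta+2N,\dots$ cut the time axis into blocks of length at most $N$. For each block, draw $J$ uniformly from $\{n,\dots,2n-1\}$ and use the controller $\Pi_J\Theta$. All draws are independent of each other and of $\omega$. These $n$ controllers have finite rank and belong to class (O).

Until the final averaging in Step 4, all expectations are conditional on $\theta$. Put $p(k)=E\|\xi(k)\|^2$ and $\nu(k)=E\|v(k)\|^2$, and note that $\nu$ does not depend on $\theta$. On a block $[k_0,k_1)$ with index $J$, put $e(k)=E\langle P^J\xi(k),\xi(k)\rangle$ for $k_0\le k\le k_1$.

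Let $d=d_0+3N$. Iterating the first identity in (12) gives, for $k$ in the block,
$$
E\|W_J^{d_0}\zeta(k)\|^2\le c_N\Big(E\|W_J^d\xi(k_0)\|^2+\sum_{s=k_0}^kE\|W_J^dv(s)\|^2\Big),
$$
where $c_N$ does not depend on $n$. The index $J$ is independent of $\xi(k_0)$ and $v$. By the second part of (12), the terms in parentheses are at most $2d/n$ times $p(k_0)$ and $\nu(s)$, respectively.

Apply (5) conditionally on $J$ and use (13). With $\varepsilon=2dc_0c_N/n$, we obtain
$$
e(k+1)+E\|z(k)\|^2+\delta p(k)\le e(k)+(\gamma^2-\delta)\nu(k)+\varepsilon\Big(p(k_0)+\sum_{s=k_0}^k\nu(s)\Big).\tag{14}
$$
Put $q=1-\delta/\beta\in(0,1)$. Given $N$, choose $n$ so large that $N\varepsilon\le\min\{q^N,\delta/2\}$.

*Step 3: a state bound independent of $N$.* We have $e(k)-\delta p(k)\le qe(k)$. Iterating (14) and using $N\varepsilon\le q^N$ gives, for $k_0\le k\le k_1$,
$$
p(k)\le\lambda\Big(q^{k-k_0}p(k_0)+\sum_{s=k_0}^{k-1}q^{k-s}\nu(s)\Big),\qquad \lambda=\frac{\beta+1+\gamma^2/q}{\alpha}\ge1 .
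$$
The constant $\lambda$ depends on neither $N$ nor $n$. An interval $[s,k)$ meets at most $2+(k-s)/N$ blocks. Put $r=\sqrt q$ and take $N$ so large that $\lambda^{1/N}q\le r$. Combining the estimates on consecutive blocks gives, for every $\theta$,
$$
p(k)\le\lambda^2\Big(r^kp(0)+\sum_{s<k}r^{k-s}\nu(s)\Big).\tag{15}
$$
This proves exponential stability in mean square.

*Step 4: the gain.* Let $\xi(0)=0$. Sum (14) over a block, and use $N\varepsilon\le\delta/2$ and $e(k_1)\ge0$. This gives
$$
\sum_{k=k_0}^{k_1-1}E\|z(k)\|^2\le\Big(\gamma^2-\frac\delta2\Big)\sum_{k=k_0}^{k_1-1}\nu(k)+\beta p(k_0).
$$
Sum over all blocks and bound each $p(k_0)$ by (15), whose right-hand side does not depend on $\theta$. Each $k\ge1$ is a switching time with probability $1/N$. Averaging over $\theta$ therefore yields
$$
\|z\|_2^2\le\Big(\gamma^2-\frac\delta2+\frac{\beta\lambda^2}{N(1-r)}\Big)\|v\|_2^2 .
$$
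For large $N$ the factor is below $\gamma^2$. ∎
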